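# On the Capacity of Secure Non-Commutative Product Computation over a Quantum MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Yao and Jafar showed that $K$ entangled users can securely deliver a modular sum at $2/K$ computations/qudit, even when $K$ is odd. We study the ordered product in a finite group $G$, with zero error and perfect security. With unitary encoders, as in their model, the capacity is at least $3/(2K)$ for every $G$. For three users it is exactly $1/2$ whenever $G$ has trivial center, and it is also determined for all $GL_m(\mathbb F_q)$ with $m\ge2$. For odd $K$ it is exactly $2/(K+1)$ if $G$ has trivial center and few conjugacy classes. Encoders that may discard subsystems can do better. They exceed rate $1/2$ for three users and every non-abelian $G$, and approach $2/K$ for large symmetric groups. They attain $2/K$ for an infinite family of groups whose unitary capacity is $1/\lceil K/2\rceil$.

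## I. Introduction

In the private simultaneous quantum messages (PSQM) setting of Kawachi and Nishimura [1], $K$ users share entanglement and randomness. Each sends one quantum system to a server, which must learn a function of their data and nothing more. Lu, Yao and Jafar [2] studied the capacity of this quantum multiple access channel (MAC). Pairing the users computes a sum at rate $1/\lceil K/2\rceil$, so an unpaired user is charged as much as a pair. Theorem 1 of [2] removes this penalty by letting three users form a triangle of pairs, an idea since adapted in [3]. The product scheme of [2] inherits the gain because $\mathbb F_q^\times$ is cyclic.

Less is known for non-abelian groups. Bonanome et al. [4] compute group products with an entangled pair, but one half of the pair travels through all the users in turn. George and Doolittle [5] obtain the dense coding gain for the product of two elements when the group indexes a nice error basis [6]. Such groups are solvable [7], which excludes most symmetric and general linear groups.

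*Motivation:* The triangle of [2] combines the data of Users 1 and 3 directly, which is impossible in an ordered product $W_1W_2W_3$. Does the odd-user penalty return without commutativity (Q1)? How much of the entanglement gain survives for an arbitrary finite group (Q2)? Finally, the encoders in [2] are unitary, while those in [1], [3] are arbitrary channels. For sums this makes no difference to the capacity. Does it for products (Q3)?

*Contribution:* For Q1, we prove a converse for unitary encoders that depends on the center of the group. We match it for three users and every group with trivial center, for three users and all $GL_m(\mathbb F_q)$ with $m\ge 2$, and for every odd $K$ and all sufficiently large symmetric groups $S_m$.

For Q2, entanglement improves the unentangled capacity $1/K$ by a factor of at least $3/2$ for every group. With unitary encoders this constant is the best possible. The main tool is a two-user protocol that spends essentially all of its excess dimension on a classical message, which carries data for other instances in the batch.

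For Q3, the two capacities differ. A user in the interior of the product can discard the part of its system that only records how the product was split into factors. For an infinite family of groups this removes the odd-user penalty exactly. Table I collects the results, which to our knowledge are the first capacity characterizations for non-abelian products with three or more users.

**Table I.** Capacity in computations/qudit. Here $r(G)$ is the number of conjugacy classes.

| Group | Users | Unitary encoders | General encoders |
|---|---|---|---|
| Cyclic [2] | any $K$ | $2/K$ | $2/K$ |
| Arbitrary | any $K$ | $\ge 3/(2K)$ | $\ge 3/(2K)$ |
| Trivial center | $K=3$ | $1/2$ | $>1/2$ |
| $GL_m(\mathbb F_q)$, $m\ge2$ | $K=3$ | $1/(2-\log_{\lvert G\rvert}(q-1))$ | $\to2/3$ as $m\to\infty$ |
| $S_m$, $m\ge3$, $r(S_m)^{(K-1)/2}\le m!$ | odd $K$ | $2/(K+1)$ | $\to 2/K$ as $m\to\infty$ |
| $\mathbb F_p^2\rtimes\mathbb Z_s$ of Theorem 3 | any $K$ | $1/\lceil K/2\rceil$ | $2/K$ |

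*Notation:* $[n]=\{1,\dots,n\}$. Logarithms are to base $|G|$. The identity of a group is $e$ and its center is $\mathrm{cen}(\cdot)$. Representations are unitary, "irrep" means irreducible representation, and irreducible constituents are counted with multiplicity. For a matrix $P$, let $|P\rangle\!\rangle=\sum_{i,j}P_{ij}|i\rangle|j\rangle$, so that $(U\otimes\overline{U'})|P\rangle\!\rangle=|UPU'^\dagger\rangle\!\rangle$. The $d^2$ Weyl operators $\mathsf X^a\mathsf Z^b$ on $\mathbb C^d$ are orthogonal in the trace inner product. Constants in $O(\cdot)$ depend only on $G$ and $K$.

## II. Problem Statement

Fix a finite group $G$ with $|G|\ge2$, and $K\ge2$. For batch size $L$, User $k$ holds $W_k\in G^L$. The server wants
$$F=W_1W_2\cdots W_K\in G^L .$$
The users share a finite random variable $Z$ and a finite-dimensional state $\rho_{\rm init}$, both independent of the data. The server has no part of either. User $k$ applies an encoder chosen according to $(W_k,Z)$ and sends a system of dimension $\delta_k$. We consider two classes of schemes.

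* In a **unitary** scheme, as in [2], the user applies a unitary to its share of $\rho_{\rm init}$ and sends the whole share.
* In a **general** scheme, as in [1], the user applies any quantum channel and sends the output.

A fixed measurement at the server must return $F$ with probability one for all data. As in [2], security requires that the distribution of the received density matrix, which is random through $Z$, depend on the data only through $F$.

The *cost* of a scheme is $\frac1L\log(\delta_1\cdots\delta_K)$ qudits/computation, where a qudit has dimension $|G|$. Its *rate* is the reciprocal. The capacities $C_u\le C_g$ are the suprema of the rates of secure unitary and general schemes, respectively.

Let $V$ be the direct sum of one copy of each irrep of $G$. Let $T=\dim V$, and let $N$ be the number of irreducible constituents of $V\otimes V$. Define
$$\varepsilon=\log\frac{T^2}{|G|},\qquad \zeta=\log|\mathrm{cen}(G)|,\qquad \kappa=\log r(G),\qquad \nu=\log N .$$
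There are $r(G)\ge2$ irreps and their squared degrees sum to $|G|$. Hence $0<\varepsilon\le\kappa\le1$, by Cauchy–Schwarz, and $\varepsilon=1$ exactly when $G$ is abelian. Also $\zeta\le\kappa$.

## III. Results

### A. Pre-requisite: Masking a group product

The following randomization is due to Kilian [8]; see also [9].

**Lemma 1.** *Any correct scheme can be made secure without changing its cost or its class.*

*Proof:* Add independent uniform $Z_1,\dots,Z_{K-1}\in G^L$ to the common randomness, and put $Z_0=Z_K=e$. Run the scheme on $W_k'=Z_{k-1}^{-1}W_kZ_k$. For any data, $(W_1',\dots,W_K')$ is uniform over the tuples with product $F$. ∎

It therefore suffices to construct correct schemes. Our converses do not use security either.

Sending the masked inputs costs $K$. This is optimal when $\rho_{\rm init}$ is a product state, since with $Z$ and the other inputs fixed, each user must produce $|G|^L$ orthogonal states.

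### B. A three-user example

We first show that rate $1/2$ is achievable for $K=3$ and every $G$. Fix a bijection $\iota:G\to\mathbb Z_{|G|}$ and let $\omega=\exp(2\pi i/|G|)$. Two users with inputs $x,y$ share $|G|^{-1/2}\sum_a|a\rangle|a^{-1}\rangle$. The first multiplies its register by $x$ on the left. It then encodes a message $u\in\mathbb Z_{|G|}$ by $|a\rangle\mapsto\omega^{u\iota(a)}|a\rangle$. The second multiplies its register by $y$ on the right. The server receives
$$|G|^{-1/2}\sum_{a\in G}\omega^{u\iota(a)}|a\rangle|a^{-1}xy\rangle .$$
It applies $|a\rangle|b\rangle\mapsto|a\rangle|ab\rangle$ and reads $xy$. A Fourier measurement of the first register then gives $u$. By symmetry, the message may come from the second user instead. Table II uses this protocol twice to compute two products with four qudits.

**Table II.** A unitary scheme for $K=3$, $L=2$.

| Pair | Product delivered | Message delivered | Cost |
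|---|---|---|---|
| Users 1, 2 | $W_1(1)W_2(1)$ | $W_1(2)$ | 2 qudits |
| Users 2, 3 | $W_2(2)W_3(2)$ | $W_3(1)$ | 2 qudits |

### C. A product link with a shorter message

With more users there are more pairs, but still at most one unpaired user whose data can fill the messages. We therefore need a cheaper protocol with a correspondingly shorter message. It builds on the entangled states used to transmit a group element in [10], [11].

**Lemma 2.** *Let $\Gamma=G^\ell$ and $E=\lceil|G|^{\varepsilon\ell}\rceil$. There are systems $A,B$, each of log-dimension at most $(1+\varepsilon)\ell/2+O(\log(\ell+1))$, orthonormal vectors $|g,u\rangle_{AB}$ for $g\in\Gamma$ and $u\in[E]$, and a representation $R$ of $\Gamma$ on $B$, such that:*

1. *each $|g,u\rangle$ is obtained from $|e,1\rangle$ by a unitary on $A$;*
2. *$R(h)|g,u\rangle=|gh^{-1},u\rangle$;*
3. *$R\otimes R$ has at most $3(T^3/|G|)^\ell+N^\ell$ irreducible constituents.*

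*Proof:* Let $\lambda$ range over the irreps of $\Gamma$, with degrees $d_\lambda$. These are tensor products of irreps of $G$. So at most $(\ell+1)^{r(G)}$ different degrees occur, and $t:=\sum_\lambda d_\lambda=T^\ell$. Put $n=|\Gamma|$. For each degree $D$ that occurs, define
$$b_D=\lceil Dt/n\rceil,\qquad J_D=\lfloor 2t/(Db_D)\rfloor,$$
and set
$$A=\bigoplus_D\mathbb C^{J_D}\otimes\mathbb C^D\otimes\mathbb C^{b_D},\qquad B=\bigoplus_\lambda\mathbb C^{d_\lambda}\otimes\mathbb C^{b_{d_\lambda}} .$$
Then $\dim B\le\sum_\lambda d_\lambda(d_\lambda t/n+1)=2t$ and $\dim A\le2t(\ell+1)^{r(G)}$. Since $\log t=(1+\varepsilon)\ell/2$, the dimensions are as claimed.

Because $\dim B\le2t$, there are at most $J_D$ irreps of degree $D$. Give them distinct labels $i_\lambda\in\mathbb Z_{J_D}$. In particular $J_D\ge1$, so $J_D\ge t/(Db_D)$ and
$$J_Db_D^2\ \ge\ tb_D/D\ \ge\ t^2/n=|G|^{\varepsilon\ell}.$$
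For each $D$ we can thus assign to the messages $u\in[E]$ distinct pairs $(j_D(u),P_D(u))$, where $j_D(u)\in\mathbb Z_{J_D}$ and $P_D(u)$ is a Weyl operator on $\mathbb C^{b_D}$. Writing $D=d_\lambda$ in each term, define
$$|g,u\rangle=\sum_\lambda\sqrt{\frac{D}{nb_D}}\;|D,\,i_\lambda+j_D(u)\rangle_A\,|\lambda\rangle_B\;|\lambda(g)\otimes P_D(u)\rangle\!\rangle_{AB}. \tag{1}$$

Terms with different $\lambda$ are orthogonal on $B$. If $u\ne u'$, terms with the same $\lambda$ are also orthogonal, since either the shifts or the Weyl operators differ. For equal messages, the character of the regular representation gives
$$\langle g,u|g',u\rangle=\frac1n\sum_\lambda d_\lambda\operatorname{tr}\lambda(g^{-1}g')=\mathbf 1[g=g'].$$

The terms of (1) also have distinct labels on $A$. Hence the reduced state on $B$ is $\bigoplus_\lambda\frac{D}{nb_D}I$ for every $(g,u)$. Purifications of one state differ by a unitary on the purifying system, which proves (1) of the lemma. Property (2) holds with $R(h)=\bigoplus_\lambda\overline{\lambda(h)}\otimes I$.

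For property (3), let $c(\lambda,\lambda')$ count the constituents of $\lambda\otimes\lambda'$. Then $\sum_{\lambda,\lambda'}c(\lambda,\lambda')=N^\ell$. The regular representation tensored with $\lambda'$ is $d_{\lambda'}$ copies of the regular representation, so $\sum_\lambda d_\lambda c(\lambda,\lambda')=d_{\lambda'}t$. The number of constituents of $R\otimes R$ is therefore at most
$$\sum_{\lambda,\lambda'}\Big(\frac{d_\lambda t}{n}+1\Big)\Big(\frac{d_{\lambda'}t}{n}+1\Big)c(\lambda,\lambda')=\frac{3t^3}{n}+N^\ell.\qquad∎$$

We call this construction a *link*, and the holder of $A$ its *writer*. Suppose adjacent users hold $x,y\in\Gamma$. If the left user is the writer, it prepares $|x,u\rangle$ and its partner applies $R(y^{-1})$, giving $|xy,u\rangle$. If the right user is the writer, it prepares $|y^{-1},u\rangle$ and its partner applies $R(x)$, giving $|(xy)^{-1},u\rangle$.

Thus, per instance and up to a vanishing overhead, **a link costs $1+\varepsilon$ qudits and delivers one product together with $\varepsilon$ symbols of the writer's choice.**

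### D. Unitary encoders

**Theorem 1.** *Let $M=\lceil K/2\rceil$. For every $G$,*
$$\max\Big\{\frac K2,\;M-(M-1)\zeta\Big\}\ \le\ \frac1{C_u}\ \le\ \max\Big\{M,\;\frac{K(1+\varepsilon)}{2+\varepsilon}\Big\}\ \le\ \frac{2K}3. \tag{2}$$
*Moreover:*

*(a) If $K$ is odd, $G$ has trivial center and $\varepsilon\le2/(K-1)$, then $C_u=2/(K+1)$.*

*(b) If $K=3$ and $\varepsilon+2\zeta\le1$, then $C_u=1/(2-\zeta)$.*

*In particular, $C_u=1/2$ for $K=3$ and every $G$ with trivial center.*

*Proof:* The last inequality in (2) follows from $\varepsilon\le1$ and $K\ge2$.

#### 1) Achievability

In each instance, some adjacent users are paired and use a link. Every unpaired user *reports* its input. A user concatenates its reports over the batch and fills the messages of the links that it writes. It sends whatever remains in the computational basis, at one qudit per symbol.

We will use a bounded number of links, each covering a fixed fraction of the batch. Rounding and the overhead in Lemma 2 then add $O(\log L)$ qudits in total, which we omit. If no user has more message space than it has reports, the download equals the number of pair products plus the number of reported symbols.

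**Odd $K=2M-1$:** In a fraction $\theta$ of the instances, everyone reports. Split the rest into $M$ equal parts. In part $i$, User $2i-1$ reports and the others are paired consecutively. Each pair has one odd-numbered and one even-numbered member. The even member is the writer on a fraction $\beta$ of the part, and the odd member on the rest. Table III gives the resulting loads.

**Table III.** Symbols per instance for odd $K$.

| User | Message space | Reports |
|---|---|---|
| Even-numbered | $(1-\theta)\beta\varepsilon$ | $\theta$ |
| Odd-numbered | $(1-\theta)(1-\beta)\varepsilon(M-1)/M$ | $\theta+(1-\theta)/M$ |

When the message space is at most the reports in both rows, the cost is $(1-\theta)M+\theta K$.

If $\varepsilon(M-1)\le1$, take $\theta=\beta=0$. The cost is $M$, as needed for (a). Otherwise take
$$\alpha=\frac{\varepsilon(M-1)-1}{K}\in(0,\varepsilon),\qquad\beta=\frac\alpha\varepsilon,\qquad\theta=\frac{\alpha}{1+\alpha}.$$
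The two columns of Table III are then equal, and the cost is
$$\frac{M+\alpha K}{1+\alpha}=\frac{K(1+\varepsilon)}{2+\varepsilon}.$$

**Even $K$:** Everyone reports in a fraction $\theta=\varepsilon/(2+\varepsilon)$ of the instances. In the rest, all users are paired consecutively, and each is the writer half of the time. Each user has message space $(1-\theta)\varepsilon/2=\theta$. The cost is $(1-\theta)K/2+\theta K=K(1+\varepsilon)/(2+\varepsilon)$.

**Using the center when $K=3$:** A third user can multiply a link by a central element. By Schur's lemma, $\lambda(c)=\chi_\lambda(c)I$ for $c\in\mathrm{cen}(\Gamma)$, where $\chi_\lambda$ is a character of $\mathrm{cen}(\Gamma)$. Give the third user a register with a basis indexed by these characters, and append $|\chi_\lambda\rangle$ to the $\lambda$-th term of the initial state $|e,1\rangle$. This is an isometry controlled by the label on $B$, so it commutes with $R$ and with all operations on $A$.

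The third user chooses a central $c$ and a character $\xi$, and applies $|\chi\rangle\mapsto\chi(c)|\chi\xi\rangle$. The server applies $|\lambda\rangle|\chi\rangle\mapsto|\lambda\rangle|\chi_\lambda^{-1}\chi\rangle$. In place of $|g,u\rangle$ it obtains $|gc,u\rangle|\xi\rangle$. The extra register costs $\zeta\ell$ qudits, and $\xi$ carries $\zeta\ell$ message symbols.

Let $L=2\ell$. On the first half of the batch, Users 1 and 2 share a link written by User 1. User 3 factors its input as $cv$, with $c$ central and $v$ in a fixed set of coset representatives. It multiplies $c$ into the link and reports $v$. On the second half, Users 1 and 3 exchange roles. That link holds an inverse, so User 1 multiplies it by the inverse of its central factor.

Each of Users 1 and 3 has $(1-\zeta)\ell$ symbols to report and message space $(\varepsilon+\zeta)\ell$. Under the hypothesis of (b), the cost is
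$$(1+\varepsilon)+\zeta+(1-\varepsilon-2\zeta)=2-\zeta .$$

**Correctness and security:** In every instance, the pair products and reports are consecutive factors of the desired product. The server multiplies them in order. Lemma 1 supplies security.

#### 2) Converse

Put $\Gamma=G^L$ and fix a value of $Z$ that has positive probability.

The bound $K/2$ is the dense coding bound used in [2]. We prove it for general encoders. Set all inputs but $W_k=w$ to $e$. The received states $\rho_w$ have a common marginal $\sigma$ on the other users' systems. Averaging over the Weyl operators on system $k$ shows that $\rho_w/\delta_k^2\le (I/\delta_k)\otimes\sigma$. If $\{\Pi_w\}$ is the decoding measurement, then
$$|\Gamma|=\sum_w\operatorname{tr}(\Pi_w\rho_w)\le\delta_k\operatorname{tr}(I\otimes\sigma)=\delta_k^2. \tag{3}$$
So every scheme has cost at least $K/2$. This settles the lower bound in (2) for even $K$.

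Now let $K=2M-1$ and let the scheme be unitary. Replace $\rho_{\rm init}$ by a pure state in its support, which preserves zero-error decoding. Write $x\in\Gamma^M$ for the inputs of the odd-numbered users and $y\in\Gamma^{M-1}$ for the others. Let $\psi_{x,y}$ be the received vector. The unitaries of the even-numbered users cancel in an inner product, so
$$\langle\psi_{x,y}|\psi_{x',y}\rangle\ \text{ does not depend on }y. \tag{4}$$

Write $x\sim x'$ if $F(x,y)=F(x',y)$ for every $y$. If $x\not\sim x'$, correctness makes the inner product (4) vanish for some $y$, and hence for all $y$. Therefore $\delta_1\cdots\delta_K$ is at least the number of equivalence classes.

Suppose $x\sim x'$. Put $p_i=x_1\cdots x_i$ and $q_i=x_{i+1}\cdots x_M$, and define $p_i',q_i'$ likewise. For $i<M$, take $y_i=h$ and all other $y_j=e$. Then $p_ihq_i=p_i'hq_i'$, that is,
$$p_i'^{-1}p_i=h\,(q_i'q_i^{-1})\,h^{-1}\qquad\text{for all }h\in\Gamma .$$
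Taking $h=e$ identifies $q_i'q_i^{-1}$ with $p_i'^{-1}p_i$, so this element is central. Also $p_M'=p_M$. Since $x'$ is determined by its prefix products, each class has at most $|\mathrm{cen}(\Gamma)|^{M-1}$ members. Hence
$$\delta_1\cdots\delta_K\ \ge\ |\Gamma|^M/|\mathrm{cen}(\Gamma)|^{M-1},$$
and the cost is at least $M-(M-1)\zeta$. This matches the schemes for (a) and (b). ∎

**Remark 1.** For $G=GL_m(\mathbb F_q)$ we have $|\mathrm{cen}(G)|=q-1$ and $r(G)\le q^m$ [12]. If $m\ge2$, then
$$|G|\ge(q^m-1)(q^m-q)\ge q^m(q-1)^2 .$$
Thus $\varepsilon+2\zeta\le\kappa+2\zeta\le1$, and (b) applies. For $G=S_m$ with $m\ge3$, the center is trivial and $r(G)\le2^m$. Since $\varepsilon\le\kappa$, part (a) applies whenever $r(G)^{(K-1)/2}\le m!$, and so for all large $m$.

### E. General encoders

Identity (4) has no counterpart once a user may discard a subsystem. We exploit this through the standard description of a group average by multiplicity spaces; see [13].

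**Lemma 3.** *Let $U$ be a unitary representation of a finite group $\Gamma$, possibly projective, with $f$ irreducible constituents. Let*
$$\mathcal T(\cdot)=\frac1{|\Gamma|}\sum_{h\in\Gamma}U(h)(\cdot)U(h)^\dagger .$$
*There are channels $\mathcal C$ and $\mathcal E$ such that $\mathcal C$ has output dimension $f$, $\mathcal E\mathcal C=\mathcal T$ and $\mathcal C\mathcal T=\mathcal C$.*

*Proof:* Decompose the space as $\bigoplus_j\mathcal S_j\otimes\mathcal M_j$, where $U$ acts by inequivalent irreps on the $\mathcal S_j$ and trivially on the $\mathcal M_j$. The channel $\mathcal C$ measures $j$, discards $\mathcal S_j$ and outputs a state on $\bigoplus_j\mathcal M_j$, which has dimension $f$. The channel $\mathcal E$ reads $j$ and supplies a maximally mixed state on $\mathcal S_j$. Both identities follow from Schur's lemma. ∎

These are identities of linear maps, so they hold when the input is entangled with other systems.

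**Theorem 2.** *For every $G$,*
$$\frac K2\ \le\ \frac1{C_g}\ \le\ 1+\varepsilon+(K-2)\nu\ \le\ \frac K2(1+5\kappa). \tag{5}$$
*If $K=3$ and $G$ is non-abelian, then $C_g>1/2$. Hence $C_g>C_u$ for $K=3$ and every $G$ with trivial center.*

*Proof:*

#### 1) Achievability

**The chain scheme:** Take $L=1$. On two systems of dimension $T$, define
$$|g\rangle=\Big|\bigoplus_\lambda\sqrt{d_\lambda/|G|}\;\lambda(g)\Big\rangle\!\Big\rangle,\qquad g\in G,$$
where $\lambda$ ranges over the irreps of $G$. As in Lemma 2, these vectors are orthonormal. They satisfy
$$\big(V(a)\otimes\overline{V(b)}\big)|g\rangle=|agb^{-1}\rangle. \tag{6}$$

For $k\in[K-1]$, prepare pair $k$ in the state $|e\rangle$. Give its left system to User $k$ and its right system to User $k+1$. Using (6), each User $k<K$ multiplies pair $k$ on the left by $W_k$. User $K$ multiplies pair $K-1$ on the right by $W_K$. The pairs now hold values $g_1,\dots,g_{K-1}$ with product $F$.

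Users 1 and $K$ send their systems. An interior User $k$ holds two systems, on which $\overline{V(h)}\otimes V(h)$ acts by
$$(g_{k-1},g_k)\mapsto(g_{k-1}h^{-1},\,hg_k). \tag{7}$$
It applies the channel $\mathcal C$ of Lemma 3 for this representation and sends the output.

**Correctness:** The server applies $\mathcal E$ to each interior message. The net effect is (7), with an independent uniform $h$ at each interior user. The server therefore holds the uniform mixture of the states $|g_1\rangle\cdots|g_{K-1}\rangle$ with $g_1\cdots g_{K-1}=F$. It measures the pairs and multiplies.

**Security:** Since $\mathcal C\mathcal T=\mathcal C$, the received state is the image of this mixture under a fixed channel. It depends only on $F$, even without common randomness.

**Rate:** As $\overline V\cong V$, each interior message has dimension $N$. The cost is $2\log T+(K-2)\nu=1+\varepsilon+(K-2)\nu$.

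To bound $\nu$, suppose $\lambda''$ occurs $f$ times in $\lambda\otimes\lambda'$. Then $\lambda'$ occurs $f$ times in $\overline\lambda\otimes\lambda''$. So $fd_{\lambda''}\le d_\lambda d_{\lambda'}$ and $fd_{\lambda'}\le d_\lambda d_{\lambda''}$, which together give $f\le d_\lambda$. Summing over all triples gives $N\le r(G)^2T$. Thus $\nu\le2\kappa+(1+\varepsilon)/2$, and the last inequality in (5) follows from $\varepsilon\le\kappa$.

**Three users and any non-abelian $G$:** For small groups the chain can be wasteful, so we combine it with messages. On a block of $\ell$ instances, take two links from Lemma 2, with both $B$ systems held by User 2. User 1 writes $|W_1,u\rangle$ and User 3 writes $|W_3^{-1},u'\rangle$. User 2 applies $R(W_2^{-1})$ to the first link, and then applies $\mathcal C$ for the representation $R\otimes R$. After $\mathcal E$, the server holds
$$|W_1W_2h^{-1},u\rangle\,|W_3^{-1}h^{-1},u'\rangle$$
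for a uniform $h$. It reads $u,u'$ and the two group values $g,g'$, and outputs $gg'^{-1}=W_1W_2W_3$.

By Lemma 2(3), this block costs at most $2+2\varepsilon-\gamma$ per instance, up to a vanishing overhead, where
$$\gamma=\log T^2-\log\max\{N,\;T^3/|G|\}.$$
Since $G$ is non-abelian, $T<|G|$. Also $V\otimes V$ contains $V$, and hence an irrep of degree at least 2, so $N<T^2$. Therefore $\gamma>0$.

Use this block on a fraction $\phi=(1-\varepsilon)/(1+\varepsilon)>0$ of the batch. Split the rest into two equal parts. In one, User 1 writes a link with User 2 while User 3 reports. In the other, Users 1 and 3 exchange roles. Each of them has $(1-\phi)/2$ symbols per instance to report. Its message space is $\varepsilon(1-\phi)/2+\varepsilon\phi$, which is the same amount. The cost is at most
$$(1-\phi)(1+\varepsilon)+\phi(2+2\varepsilon-\gamma)=2-\phi\gamma<2 .$$
Lemma 1 makes the scheme secure.

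#### 2) Converse

The bound $K/2$ follows from (3), which holds for general encoders. ∎

**Remark 2.** Fix $K$. Along any sequence of groups with $\kappa\to0$, the bounds (2) and (5) give
$$C_u\to1/\lceil K/2\rceil,\qquad C_g\to2/K .$$
This covers $S_m$ and $GL_m(\mathbb F_q)$ as $m\to\infty$.

### F. Both capacities for every $K$

A *nice error basis* indexed by a group $\Gamma$ of order $\delta^2$ is a projective unitary representation $\pi$ of $\Gamma$ on $\mathbb C^\delta$ with $\operatorname{tr}\pi(g)=0$ for all $g\ne e$ [6]. The two-user scheme below is that of [5]. The new step is the treatment of the interior users.

**Theorem 3.** *Suppose that $|G|$ is odd and that some power $G^L$ indexes a nice error basis. Then $C_g=2/K$ for every $K\ge2$. If $G$ also has trivial center, then $C_u=1/\lceil K/2\rceil$.*

*All these hypotheses hold for $G=\mathbb F_p^2\rtimes\mathbb Z_s$, where $p$ is prime, $s>1$ is an odd divisor of $p-1$, and the generator of $\mathbb Z_s$ acts as $\operatorname{diag}(w,w^{-1})$ for some $w\in\mathbb F_p^\times$ of order $s$.*

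*Proof:*

#### 1) Achievability

Let $\Gamma=G^L$. The vectors $|\pi(g)\rangle\!\rangle/\sqrt\delta$ are orthonormal and satisfy (6) up to phases, with $\pi$ in place of $V$. So two adjacent users can compute their product unitarily at cost 1. Pairing the users, with any unpaired user reporting, gives unitary cost $\lceil K/2\rceil$.

For general encoders, run the chain scheme over $\Gamma$, using $\pi$ on the odd-numbered pairs and $\overline\pi$ on the even-numbered pairs. The representation at an interior user is then $\pi\otimes\pi$ or its complex conjugate. We claim that it has exactly $\delta$ constituents. Every user then sends dimension $\delta$, and the cost is $K/2$.

Fix $g\ne e$. Since the $\pi(h)$ form an orthogonal basis of matrices,
$$\sum_{h\in\Gamma}\pi(h)\pi(g)\pi(h)^\dagger=\delta\operatorname{tr}(\pi(g))\,I=0 .$$
The $h$-th term equals $\eta_h\pi(hgh^{-1})$ for a phase $\eta_h$. By linear independence, the $\eta_h$ sum to zero over the centralizer of $g$. So some $h$ commuting with $g$ has $\eta_h\ne1$. If $h$ has order $j$, then $\pi(h)^j$ is scalar, so $\eta_h^j=1$. As $j$ is odd, $\eta_h^2\ne1$.

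Any irreducible constituent $\sigma$ of $\pi\otimes\pi$ satisfies $\sigma(h)\sigma(g)\sigma(h)^\dagger=\eta_h^2\sigma(g)$. Hence $\operatorname{tr}\sigma(g)=0$ for all $g\ne e$. Schur orthogonality, $\sum_g|\operatorname{tr}\sigma(g)|^2=|\Gamma|$, now gives $\dim\sigma=\delta$. This proves the claim.

#### 2) Converse

Both converses are contained in Theorems 1 and 2.

#### 3) The family

The group $\mathbb F_p^2\rtimes\mathbb Z_s$ has odd order $p^2s$. Its center is trivial, because $\mathbb Z_s$ acts faithfully and fixes no nonzero vector.

On $\mathbb C^p$, let $\mathsf S|j\rangle=|wj\rangle$. Then $\mathsf S\mathsf X\mathsf S^\dagger=\mathsf X^w$ and $\mathsf S\mathsf Z\mathsf S^\dagger=\mathsf Z^{w^{-1}}$. It follows that
$$\pi\big((a,b,c),(a',b',c')\big)=\mathsf X^a\mathsf Z^b\mathsf S^c\otimes\mathsf X^{a'}\mathsf Z^{b'}\mathsf S^{c'}\otimes\mathsf X^c\mathsf Z^{c'}$$
is a projective representation of $G^2$ on $\mathbb C^p\otimes\mathbb C^p\otimes\mathbb C^s$, a space of dimension $|G|$. The last factor is traceless unless $c=c'=0$. In that case the trace vanishes unless $a=b=a'=b'=0$. So $\pi$ is a nice error basis. ∎

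The smallest group in this family has order 147. For three users its capacities are $C_u=1/2$ and $C_g=2/3$.

**Remark 3.** For other functions the ratio of the two capacities can approach 2. Let User $k<K$ hold $x_k\in\mathbb Z_d^2$, let User $K$ hold $i\in[K-1]$, and let the output be $(i,x_i)$. By the argument at (4), a unitary scheme needs total dimension $d^{2(K-1)L}$. With general encoders, each User $k<K$ dense-codes $x_k$ into a Bell pair shared with User $K$. User $K$ sends $i$ and its half of pair $i$, and discards its other halves. This is secure and has total dimension $(K-1)d^K$ per instance. The ratio of the two costs tends to $2(K-1)/K$ as $d\to\infty$.

## IV. Conclusion

The odd-user gain of [2] depends on commutativity. With unitary encoders and a trivial center, the received system must have room for the inputs of all the odd-numbered users, and the penalty returns. Discarding subsystems avoids this obstruction. A converse proved for unitary encoders therefore need not hold in the general PSQM model, even with batch processing and common randomness.

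We have not determined the capacities of every fixed group. For instance, our bounds on $C_g$ for $S_3$ do not meet, nor do those on $C_u$ for $S_3$ and even $K$. We leave open whether any finite group has $C_g<2/K$.

## References

[1] A. Kawachi and H. Nishimura, "Communication complexity of private simultaneous quantum messages protocols," *Proc. ITC*, 2021.

[2] Y. Lu, Y. Yao and S. A. Jafar, "On the capacity of secure $K$-user product computation over a quantum MAC," arXiv:2305.20073, 2023.

[3] H. Nishimura, "Concrete functions in private simultaneous quantum messages: Quantum advantages and structural limitations," arXiv:2610.23090, 2026.

[4] M. Bonanome, V. Bužek, M. Hillery and M. Ziman, "Toward protocols for quantum-ensured privacy and secure voting," arXiv:1108.5090, 2011.

[5] I. George and B. Doolittle, "Communication advantages from quantum dense network coding," arXiv:2607.08133, 2026.

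[6] E. Knill, "Group representations, error bases and quantum codes," arXiv:quant-ph/9608049, 1996.

[7] R. B. Howlett and I. M. Isaacs, "On groups of central type," *Math. Z.*, vol. 179, 1982.

[8] J. Kilian, "Founding cryptography on oblivious transfer," *Proc. STOC*, 1988.

[9] U. Feige, J. Kilian and M. Naor, "A minimal model for secure computation," *Proc. STOC*, 1994.

[10] E. Bagan, M. Baig and R. Muñoz-Tapia, "Entanglement assisted alignment of reference frames using a dense covariant coding," arXiv:quant-ph/0303019, 2003.

[11] G. Chiribella, G. M. D'Ariano and M. F. Sacchi, "Optimal estimation of group transformations using entanglement," *Phys. Rev. A*, vol. 72, 042338, 2005.

[12] D. K. Maslen and D. N. Rockmore, "Separation of variables and the computation of Fourier transforms on finite groups, I," *J. Amer. Math. Soc.*, vol. 10, 1997.

[13] S. D. Bartlett, T. Rudolph and R. W. Spekkens, "Reference frames, superselection rules, and quantum information," *Rev. Mod. Phys.*, vol. 79, 2007.
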